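# Singling Out the True Causal Effects in Linear Non-Gaussian Models with Many Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear non-Gaussian acyclic model with latent confounders, observational data determine the causal effects up to a finite set of candidates, and every confounder may add one. We ask how many of these candidates must be taken seriously when the edge weights have arbitrary magnitudes and independent random signs. For every graph, we show that the minimax effective number of models is a product with one factor per observed variable. Suppose that a variable has $s$ candidates which even the true graph cannot separate, and that the confounders responsible have $d$ other children. Its factor is then of order $\sqrt s$ for $d=1$, of order $\log s$ for $d=2$, and bounded by an absolute constant for $d\ge3$. For large $d$, a list of two candidates contains the truth with probability exponentially close to one, however many confounders there are. The upper bounds come from a Fourier duality with the Littlewood–Offord problem. We also give a polynomial-time screening algorithm that loses one logarithmic factor.

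## 1. Introduction

Predicting the outcome of an intervention from passive observations is hard largely because some common causes are never measured. Linear structural equation models with non-Gaussian noises are one of the few settings where this difficulty can be described exactly. If all variables are observed, the model is identifiable (Shimizu et al., 2006). With latent confounders, overcomplete independent component analysis still recovers the columns of the mixing matrix (Eriksson and Koivunen, 2004). However, it does not tell which columns belong to the observed variables (Hoyer et al., 2008).

Salehkaleybar et al. (2020) showed that the causal order is identifiable and that exactly $\prod_i r_i$ matrices of causal effects fit the data. Here $r_i$ counts the variables with the same observed descendants as the observed variable $V_i$. Yang et al. (2022) characterized the sparsest of these models, and Tramontano et al. (2024) determined which effects are generically identifiable when the graph is known. These refinements leave $\prod_i s_i$ models, for numbers $s_i\le r_i$ defined in Section 3. Dai et al. (2026) characterized the equivalence of graphs with cycles and arbitrary latent structure. Schkoda et al. (2024) compute the candidates from cumulants, and Cai and Hara (2026) recover the sparsest graph, breaking the remaining ties at random. None of these results discriminates among the $\prod_i s_i$ models. If $m$ confounders act on a treatment and on all its outcomes, $m+1$ candidates remain.

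Another line of work uses the idea that biases have no preferred direction. It appears in the analysis of many invalid instruments (Kolesár et al., 2015) and in the detection of confounding from generically oriented coefficients (Janzing and Schölkopf, 2018). Bowden et al. (2016) aggregate candidate effects by a median, and Devroye et al. (2023) estimate the common center of symmetric variables with unequal scales. These works estimate a parameter approximately. Here the true parameter is one of finitely many known candidates, and the aim is to shorten the list. That aim is closer to root finding in random trees (Bubeck et al., 2017).

We assume that the weights have a joint density and that their signs are fair coins. Their magnitudes may be unknown, dependent, and spread over any number of scales. We define an effective number of models $R(G)$, such that a list of about $R(G)/\eta$ models contains the truth with probability $1-\eta$. We prove that

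$$R(G)=\prod_i R(s_i,d_i),\qquad R(s,d)\asymp\begin{cases}\sqrt s,& d=1,\\ \log s,& d=2,\\ 1,& d\ge3,\end{cases}\qquad(s\ge2),$$

where $d_i$ is the number of other children of the confounders that can be mistaken for $V_i$. Moreover, $R(s,d)\to2$ as $d\to\infty$, uniformly in $s\ge2$. Thus, with three outcomes, the ambiguity stays bounded as confounders are added. With many outcomes, any number of confounders is hardly worse than one. The three rates are those of the expected number of returns of a random walk on $\mathbb Z^d$ in $s$ steps, and our algorithm makes this connection explicit.

Section 2 defines the problem. Section 3 proves the product formula, and Section 4 evaluates its factors. Section 5 gives the algorithm, and Section 6 concludes.

## 2. Problem Definition

### 2.1 Notations

We identify variables with their indices. In a directed acyclic graph $G$, $ch(u)$ is the set of children of $u$. The set $des_o(u)$ consists of its observed descendants, including $u$ if it is observed. We write $\mathbf e_i$ for the $i$-th unit vector and $\mathbf A_{:,u}$ for a column of $\mathbf A$. The subscript $>i$ keeps the indices larger than $i$. Finally, $H_s=\sum_{n\le s}1/n$, logarithms are natural, and $\asymp$ means equality up to absolute constant factors.

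### 2.2 System Model

There are $p$ observed variables $V_1,\dots,V_p$, indexed in a causal order, and finitely many latent confounders. Each confounder has no parents and at least two children. The model is

$$\mathbf V_o=\mathbf D\mathbf V_o+\mathbf\Gamma\mathbf N_l+\mathbf N_o,$$

with independent, nondegenerate, non-Gaussian noises. We rescale each confounder so that the first nonzero entry in its column of $\mathbf\Gamma$ is one. Put

$$\mathbf W=[\mathbf I-\mathbf D,\ \mathbf\Gamma],\qquad F_u=\begin{cases}\{u\}\cup ch(u),&u\text{ observed},\\ ch(u),&u\text{ latent}.\end{cases}$$

Column $u$ of $\mathbf W$ is supported on $F_u$ and equals one at $\min F_u$. The remaining entries on these supports form the parameter vector $\theta$. Let $\mathbf b_u$ be column $u$ of the mixing matrix $(\mathbf I-\mathbf D)^{-1}[\mathbf I,\mathbf\Gamma]$. For observed $i$, the vector $\mathbf b_i$ lists the total causal effects of $V_i$.

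A *selection* $\sigma$ chooses, for each observed $i$, one of the $r_i$ variables $\sigma(i)$ with $des_o(\sigma(i))=des_o(i)$. Write $\mathbf B_\sigma=[\mathbf b_{\sigma(1)},\dots,\mathbf b_{\sigma(p)}]$.

**Proposition 1** (Salehkaleybar et al., 2020, Sections 3 and 4.2). *Consider models in which no two columns $\mathbf b_u$ are proportional and every variable has a nonzero total effect on each of its descendants. The distribution of $\mathbf V_o$ determines the unlabeled set $\{\mathbf b_u\}$ and the sets $des_o(i)$. The matrices $\mathbf D$ compatible with it are the $\prod_i r_i$ matrices $\mathbf I-\mathbf B_\sigma^{-1}$.*

These hypotheses hold for almost every $\theta$. In particular, we may treat the causal order as known.

**Assumption 1** (Random signs). The edge weights have a joint density. Given their absolute values, their signs are independent and uniform.

After the rescaling, this says that $\theta$ has a density which is even in each coordinate. We call such a law *admissible*. Every admissible law arises in this way: multiply the columns of $\mathbf\Gamma$ by independent standard normal variables.

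**Definition 2** (Effective number of models). A *rule* is a measurable map from the unlabeled set $\{\mathbf b_u\}$ to a probability distribution on matrices $\mathbf D$. Let $w(\theta)$ be the probability it gives to the true matrix. Define

$$R(G)=\inf_{\text{rules}}\ \sup_{\text{admissible laws}}\ \mathbb E\,[1/w(\theta)].$$

The uniform rule on all selections has $1/w=\prod_i r_i$, so $R(G)$ refines the count in Proposition 1. If $\mathbb E[1/w]\le\lambda$, then at most $\lambda/\eta$ models have probability at least $\eta/\lambda$. By Markov's inequality, they include the truth with probability at least $1-\eta$. The criterion is closely related to the guessing bounds of Arıkan (1996).

Giving the rule the whole observational distribution would not help in the worst case. If the rescaled noises are independent and uniform on $[-1,1]$, that distribution is a function of the set $\{\mathbf b_u\}$.

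**Example 1.** A treatment $V_1$ points to $d$ outcomes, and $m$ confounders point to all $d+1$ observed variables. Then $r_1=m+1$, and all $m+1$ compatible models have the same graph. The case $m=d=1$ is the example of non-identifiability in Hoyer et al. (2008) and Salehkaleybar et al. (2020).

## 3. Reducing the Problem to One Variable at a Time

### 3.1 Candidates That Preserve the Graph

**Definition 3** (Twin). A confounder $k$ is a *twin* of $V_i$ if $i\in F_k$ and $F_k\subseteq F_u$ for every $u$ with $i\in F_u$.

Taking $u=i$ shows that $i=\min F_k$ and $des_o(k)=des_o(i)$. Hence a confounder is a twin of at most one variable. All twins of $V_i$ have the same set of children, which we write as $\{i\}\cup C_i$ with $i\notin C_i$. Let $s_i$ be one plus the number of twins, and let $d_i=|C_i|$. For a twin $k$, put $\delta_k=\mathbf\Gamma_{:,k}-\mathbf e_i$, which we also view as a vector in $\mathbb R^{C_i}$.

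The next lemma is essentially due to Yang et al. (2022) and Tramontano et al. (2024). We include a proof for completeness.

**Lemma 4.** *For almost every $\theta$, the selections whose models have the fewest edges are the $\prod_i s_i$ selections in which each $\sigma(i)$ is $i$ or a twin of $V_i$.*

**Proof.** Write $\mathbf B_\sigma=(\mathbf I-\mathbf D)^{-1}\mathbf M$. Column $i$ of the unit lower triangular matrix $\mathbf M$ is $\mathbf e_i$ if $\sigma(i)=i$, and $\mathbf\Gamma_{:,\sigma(i)}$ otherwise. In the new model, a selected confounder $\sigma(i)$ has its column of $\mathbf W$ replaced by $\mathbf M^{-1}\mathbf e_i$. Every other column becomes $\mathbf M^{-1}\mathbf W_{:,u}$.

Draw an arrow $i\to j$ when $j\ne i$ and $M_{ji}\neq0$. The entries of $\mathbf M^{-1}$ are signed sums over paths of arrows, and different paths give different monomials. Unless $u$ is a selected confounder, the free entries of $\mathbf W_{:,u}$ do not occur in $\mathbf M$. So generically nothing cancels, and for every $u$ the new support is the set reachable from $F_u$. This set contains $F_u$. Equality holds for all $u$ exactly when every selected confounder is a twin. ∎

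Selecting a single twin $k$ of $V_i$ gives $\mathbf M^{-1}=\mathbf I-\delta_k\mathbf e_i^T$. The resulting *swap* is

$$\delta_k\mapsto-\delta_k,\qquad \mathbf W_{:,u}\mapsto\mathbf W_{:,u}-W_{iu}\,\delta_k\quad(u\ne k).\tag{1}$$

It exchanges $\mathbf b_i$ and $\mathbf b_k$ and fixes the other columns of the mixing matrix. By Definition 3, it maps the parameter space of $G$ to itself. It preserves Lebesgue measure, since it reflects $\delta_k$, fixes row $i$, and translates the other coordinates by functions of these.

The labeled columns determine $\theta$, so the swaps generate a finite group. Under a density invariant for this group, all $\prod_i s_i$ models are equally likely given the data. Thus the count $\prod_i s_i$ cannot be improved by assuming only that the weights have a density.

### 3.2 Finding the Center of a Configuration

Consider the following *center problem*. We see $s$ unlabeled points in $\mathbb R^d$. One of them is the center, and the coordinates of the others relative to it have independent random signs. We want to find the center.

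Let $\mathcal X$ be the space of tuples $(x_1,\dots,x_s)\in(\mathbb R^d)^s$ modulo common translations. For each $k$, the differences $(x_l-x_k)_{l\ne k}$ are coordinates on $\mathcal X$. The changes between these coordinate systems have determinant $\pm1$, so they define the same Lebesgue measure. Let $P_k$ average a function over the $2^{d(s-1)}$ sign changes in the $k$-th system. It is an orthogonal projection on $L^2(\mathcal X)$. Define

$$T=P_1+\dots+P_s,\qquad R(s,d)=\|T\|,\qquad R(1,\cdot)=1.$$

By *weights* we mean measurable functions $w_1,\dots,w_s\ge0$ with $\sum_kw_k\le1$. The function $P_k(1/w_k)$ is the expectation of $1/w_k$ when $x_k$ is the center and the magnitudes are fixed.

The following lemma is a form of Schur's test and its converse (Gagliardo, 1965).

**Lemma 5.**

*(a) If some weights satisfy $P_k(1/w_k)\le\lambda$ almost everywhere for all $k$, then $R(s,d)\le\lambda$.*

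*(b) For every $\lambda>R(s,d)$, such weights exist. They can be chosen to sum to one and to be equivariant under relabeling of the points.*

**Proof.** (a) Let $h\in L^2$. The function $P_kh$ is invariant under the sign changes defining $P_k$. Hence Cauchy–Schwarz gives

$$\|Th\|^2\le\sum_k\int\frac{|P_kh|^2}{w_k}=\sum_k\int|P_kh|^2\,P_k(1/w_k)\le\lambda\langle h,Th\rangle\le\lambda\|h\|\|Th\|.$$

(b) Let $h_0=\exp(-\sum_{k,l}\|x_k-x_l\|^2)$ and $h=\sum_{n\ge0}\lambda^{-n}T^nh_0$. The series converges in $L^2$. Its sum is positive, invariant under relabeling, and satisfies $Th\le\lambda h$. Set $w_k=P_kh/Th$, using uniform weights on the null set where $Th=\infty$. Then $P_k(1/w_k)=P_k(Th)/P_kh\le\lambda$ almost everywhere. ∎

**Theorem 6.** *For every graph $G$ as in Section 2.2,*

$$R(G)=\prod_{i=1}^pR(s_i,d_i).$$

*For each $\kappa>0$, a single rule that does not know $G$ achieves $\mathbb E[1/w]\le(1+\kappa)R(G)$ for all graphs and all admissible laws.*

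**Proof.** We construct the rule here and prove the lower bound in Appendix A.

By Lemma 4, the sparsest selections reveal, for each $i$, the set $S_i$ consisting of $\mathbf b_i$ and the columns of its twins. Choose one column from each $S_i$ in the order $i=p,\dots,1$, as follows.

If $|S_i|>1$, let $\hat{\mathbf B}$ consist of the rows $>i$ of the columns already chosen. Map each $\mathbf b\in S_i$ to $\hat{\mathbf B}^{-1}\mathbf b_{>i}$, and delete the coordinates on which all these points agree. This leaves $s$ points in some $\mathbb R^d$. Draw one using the weights of Lemma 5(b) with $\lambda=(1+\kappa)^{1/p}R(s,d)$.

Suppose that the previous choices were correct, and put $\mathbf B=(\mathbf I-\mathbf D)^{-1}$. We have $\mathbf B=\mathbf I+\mathbf B\mathbf D$, and $\mathbf b_k=\mathbf B(\mathbf e_i+\delta_k)$ for each twin $k$. Therefore

$$\hat{\mathbf B}^{-1}(\mathbf b_i)_{>i}=\mathbf D_{>i,i},\qquad \hat{\mathbf B}^{-1}(\mathbf b_k)_{>i}=\mathbf D_{>i,i}+(\delta_k)_{>i}.$$

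The retained coordinates are those in $C_i$. Up to translation, the configuration consists of the origin and the vectors $\delta_k$, and the true column corresponds to the origin.

Thus $1/w(\theta)$ is a product whose $i$-th factor depends only on the vectors $\delta_k$ of the twins of $V_i$. Given the magnitudes, these factors are independent. By Lemma 5(b), their conditional expectations are almost surely at most $(1+\kappa)^{1/p}R(s_i,d_i)$. ∎

**Remark 7.** This argument uses random signs only on the edges from the twins of $V_i$ to $C_i$. It also turns list procedures for the center problem into a list of models, by branching over all listed columns at each step. The list sizes multiply and the error probabilities add.

## 4. Identifying the True Effects among Many Candidates

We begin with an example that suggests why three outcomes should suffice. We then treat arbitrary magnitudes and show that the resulting rates are optimal.

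### 4.1 Example with Gaussian Weights

In Example 1, let all weights be independent standard normal, and fix $d$. The vectors $\delta_k$ are independent multivariate Cauchy vectors, whose density is bounded. The coordinatewise median of the $s=m+1$ points is within $O_P(s^{-1/2})$ of the center. The expected number of other points within distance $ts^{-1/2}$ of the center is $O(t^ds^{1-d/2})$. For $d\ge3$, the point nearest to the median is therefore the center with probability tending to one.

This argument is unavailable for arbitrary magnitudes, because the points can accumulate at the center on many scales.

### 4.2 Upper Bounds for Arbitrary Magnitudes

The center problem has a dual in which the answer is easier to guess. Let

$$\mathcal X^*=\Big\{\xi\in(\mathbb R^d)^s:\sum_l\xi_l=0\Big\}.$$

Let $Q_k$ average over all sign changes of the coordinates of $(\xi_l)_{l\ne k}$, with $\xi_k$ reset to $-\sum_{l\ne k}\xi_l$.

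**Lemma 8.** *If weights on $\mathcal X^*$ satisfy $Q_k(1/w_k)\le\lambda$ almost everywhere for all $k$, then $R(s,d)\le\lambda$.*

**Proof.** For every $k$, we have $\sum_l\xi_l\cdot x_l=\sum_{l\ne k}\xi_l\cdot(x_l-x_k)$. So the Fourier transform $L^2(\mathcal X)\to L^2(\mathcal X^*)$ is the ordinary Fourier transform in each of the $s$ coordinate systems. It commutes with sign changes in each system, and hence carries every $P_k$ to $Q_k$. By Plancherel's theorem, $R(s,d)=\|\sum_kQ_k\|$. The proof of Lemma 5(a) applies verbatim to the $Q_k$. ∎

In the dual problem, the distinguished vector is a randomly signed sum of all the others, so it tends to be among the largest. The next lemma quantifies this. Its proof is in Appendix B.

**Lemma 9.** *Let $a_1\ge\dots\ge a_n>0$, and let $S=\sum_l\epsilon_la_l$ with independent uniform signs. Assume that $S$ never vanishes, and put $q_l=\mathbb P(|S|<a_l)$. Then*

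$$q_1\le\tfrac12,\qquad q_l\le(l+1)^{-1/2},\qquad\sum_lq_l^2\le144.$$

**Theorem 10.** *For all $s$,*

$$R(s,1)\le2+\pi\sqrt s,\qquad R(s,2)\le290\,H_s,$$

*and for $d\ge3$,*

$$R(s,d)\le\min\Big\{90,\ \ 2+\frac{12}{d+2}+\frac{720(d+1)}{2^d}\Big\}.$$

**Proof.** Since $R(s,d)\le s$, assume $s\ge3$.

For $d=1$, we use Lemma 5(a) directly. Let $J_k$ be the number of points to the left of $x_k$. If $x_k$ is the center, $J_k$ is binomial with mean $\mu=(s-1)/2$ and variance $v=(s-1)/4$. Put

$$w_k=\frac1{(1+\pi\sqrt v)\,\big(1+(J_k-\mu)^2/v\big)}.$$

The sum of a unimodal function over the integers is at most its maximum plus its integral, so these are weights. They satisfy $P_k(1/w_k)=2+2\pi\sqrt v\le2+\pi\sqrt s$.

For $d\ge2$, we use Lemma 8. Let $n_{kj}$ be the position of $|\xi_{kj}|$ when $|\xi_{1j}|,\dots,|\xi_{sj}|$ are sorted in decreasing order. Outside a null set, there are no ties or zeros, before or after any of the sign changes. Under the averaging $Q_k$, the ranks $n_{k1},\dots,n_{kd}$ are independent. Also $\mathbb P(n_{kj}>l)=q_l$, where Lemma 9 is applied to the numbers $|\xi_{uj}|$, $u\ne k$.

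*Case $d=2$.* Take $w_k=(n_{k1}^{-1}+n_{k2}^{-1})/(2H_s)$. Lemma 9 and Cauchy–Schwarz give

$$\mathbb E\min(n_{k1},n_{k2})=1+\sum_{l\ge1}\mathbb P(n_{k1}>l)\,\mathbb P(n_{k2}>l)\le145.$$

Hence $Q_k(1/w_k)\le290H_s$.

*Case $d\ge3$.* Take $w_k'=\frac1{15}\sum_{j\le3}n_{kj}^{-5/4}$. These are weights because $\sum_nn^{-5/4}\le5$. The minimum $N=\min_{j\le3}n_{kj}$ satisfies $\mathbb P(N\ge t)\le t^{-3/2}$ for $t\ge1$. Therefore

$$Q_k(1/w'_k)\le15\,\mathbb EN^{5/4}\le15\Big(1+\int_1^\infty t^{-6/5}dt\Big)=90.$$

*Large $d$.* Let $Y_k=|\{j:n_{kj}=1\}|$ and $w_k=(Y_k+w_k')/(d+1)$. These are weights because $\sum_kY_k=d$. Since $q_1\le1/2$, the variable $Y_k$ stochastically dominates $Y\sim\mathrm{Bin}(d,1/2)$. For $y\ge1$, we have $\frac1y\le\frac1{y+1}+\frac3{(y+1)(y+2)}$, and the right side is decreasing on $y\ge0$. Thus

$$\mathbb E\Big[\frac1{Y_k};\,Y_k\ge1\Big]\le\mathbb E\frac1{Y+1}+\mathbb E\frac3{(Y+1)(Y+2)}\le\frac2{d+1}+\frac{12}{(d+1)(d+2)}.$$

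If $Y_k=0$, then $n_{kj}>1$ for all $j\ge4$. The latter event is independent of $w_k'$ and has probability at most $2^{3-d}$. So $\mathbb E[1/w_k';\,Y_k=0]\le90\cdot2^{3-d}$. Adding the two bounds and multiplying by $d+1$ completes the proof. ∎

For example, $R(s,d)<3$ for all $s$ once $d\ge16$. The limiting value two also has a direct meaning.

**Theorem 11.** *In the center problem with $d\ge4$, there is a procedure that lists at most two points and, for every $s$ and almost all magnitudes, misses the center with probability at most $91\,e^{-(d-3)/54}$.*

**Proof.** Put $L=e^{(d-3)/54}$. Apply Lemma 5(b) with $\lambda=90.5$ to the first three coordinates, and keep the points with $w_k\ge1/L$. At most $L$ points are kept, and the center is lost with probability at most $90.5/L$.

Next, discard a kept point if, for some two other kept points, it lies strictly between them in at most a third of the remaining $d-3$ coordinates. In each coordinate, at most one of three points lies strictly between the other two. So one of any three kept points is discarded, and at most two remain.

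The center lies between two given points in a coordinate exactly when their signs differ there. These events are fair coins, independent across coordinates and independent of the first step. By Hoeffding's inequality, a given pair eliminates the center with probability at most $e^{-(d-3)/18}=L^{-3}$. There are at most $L^2/2$ pairs, so the total error is at most $91/L$. ∎

### 4.3 Matching Lower Bounds

Put $\gamma_1(s)=\sqrt s$ and $\gamma_2(s)=\log s$. The next theorem shows that these rates are necessary for lists of any kind, even when all weights are independent. Its proof is in Appendix C.

**Theorem 12.**

*(a) $R(s,d)\ge2$ for all $s\ge2$ and all $d$.*

*(b) For $d\in\{1,2\}$ and $s\ge16$, $R(s,d)\ge\gamma_d(s)/2000$.*

*(c) Let $G$ have a variable $V_i$ with $s_i=s\ge16$ and $d_i=d\in\{1,2\}$, and let $L\ge1$ be an integer. There is a law with independent, symmetric, absolutely continuous edge weights under which any list of $L$ vectors computed from $\{\mathbf b_u\}$ contains $\mathbf b_i$ with probability at most $6\,(L/\gamma_d(s))^{1/3}$. This holds even if $G$ and the law are known.*

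Theorems 6, 10 and 12 prove the formula stated in the introduction. They also settle the list problem for Example 1.

**Corollary 13.** *In Example 1 with $m\ge2$, fix a confidence level in $(0,1)$. The smallest list size that attains this level under every admissible law is $\Theta(\sqrt m)$ for one outcome, $\Theta(\log m)$ for two outcomes, and $\Theta(1)$ for three or more.*

In comparison, the characterizations of Salehkaleybar et al. (2020), Yang et al. (2022) and Tramontano et al. (2024) retain $m+1$ candidates for every $d$. Those characterizations are exact under their assumptions. Our guarantee is of a different kind: for almost all magnitudes, the short list is correct for all but a prescribed fraction of the sign patterns.

## 5. An Efficient Screening Algorithm

The weights of Lemma 5(b) are given by an infinite series. We now solve the center problem in polynomial time, with one extra logarithmic factor.

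For $d=1$, Hoeffding's inequality shows that it suffices to keep the points whose ranks are within $\sqrt{(s/2)\log(2/\eta)}$ of the middle. For $d>3$, we use three coordinates. So let $d\in\{2,3\}$, and assume that the points differ in every coordinate, as they do almost surely.

Consider two points $x,y$, named so that $x$ has the smaller first coordinate. In coordinate $j$, let $I^j_0$ be the open interval between them. Obtain $I^j_{t+1}$ by reflecting $I^j_t$ about $y_j$ if $t$ is even, and about $x_j$ if $t$ is odd. These intervals are disjoint. For $x_j=0$ and $y_j=1$, they are $(0,1),(1,2),(-2,-1),(3,4),\dots$.

For $z\in\mathbb N_0^d$, let $N(z)$ count the other $s-2$ points in the box $\prod_jI^j_{z_j}$. The lattice edge from $z$ to $z+\mathbf e_j$ is *owned* by $y$ if $z_j$ is even, and by $x$ otherwise. Its two boxes are mirror images in a hyperplane through the owner. If the owner is the center, they should contain similar numbers of points.

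We weight the edges by the flow that Levin and Peres (2010) used to prove Pólya's recurrence theorem:

$$\psi(z,j)=\frac{z_j+1}{n+d}\binom{n+d-1}{d-1}^{-1},\qquad n=|z|=\sum_jz_j.$$

The score of a point in the pair is

$$Z=\sum_{\substack{(z,j)\text{ owned by it}\\|z|<s}}\psi(z,j)\Big(\sqrt{N(z)}-\sqrt{N(z+\mathbf e_j)}\Big).\tag{2}$$

**Algorithm 1**

1. **Input:** $s$ points in $\mathbb R^d$ and an error level $\eta\in(0,1)$.
2. Set $\mathcal E=H_s$ if $d=2$ and $\mathcal E=2$ if $d=3$. Set $a=\sqrt{2d\,\mathcal E\log(s/\eta)}$.
3. For every pair of points, compute the two scores (2).
4. **Output:** the points whose scores never exceed $a$.

**Theorem 14.** *Algorithm 1 uses $O(s^3\log s)$ arithmetic operations and comparisons, and retains the center with probability at least $1-\eta$. It outputs $O(\log s\cdot\log(s/\eta))$ points for $d=2$ and $O(\log(s/\eta))$ points for $d=3$.*

The proof is in Appendix D. The quantity $\mathcal E$ bounds the energy of the flow, and flows of finite energy to infinity exist in $\mathbb Z^d$ exactly when the random walk is transient. Brown (1971) found a similar role for recurrence in the Stein phenomenon. The stated running time covers the screening of given candidates. It does not include recovering the mixing matrix or finding the sparsest selections.

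## 6. Conclusions

We asked how many observationally equivalent models remain plausible when confounding has arbitrary strength but random signs. The effective number is a product over the observed variables. Each factor is of order $\sqrt s$, $\log s$ or one, according as the relevant confounders have two, three, or at least four children in total. It tends to two as the number of children grows.

These are population-level results, and the constants have not been optimized. They concern confounders without parents, since reducing a general latent structure to this form can make the signs dependent. We leave open whether the optimal list sizes for $d\ge2$ can be reached in polynomial time.

## Appendix A. Proof of the Lower Bound in Theorem 6

Let $\sigma$ range over the selections of Lemma 4. Let $\Phi_\sigma$ be the composition of the swaps (1) for the pairs $(i,\sigma(i))$ with $\sigma(i)\ne i$. It preserves Lebesgue measure and the unlabeled set of columns. The observed columns of $\Phi_\sigma\theta$ are the $\mathbf b_{\sigma(i)}$. For almost every $\theta$, these parameters therefore have the same data and different matrices $\mathbf D$. Hence every rule satisfies

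$$\sum_\sigma w(\Phi_\sigma\theta)\le1.\tag{3}$$

**Decoupling the swaps.** Fix a set $J$ of variables that have twins. Write $\delta_k=\varepsilon x_k$ for their twins, and let $y$ collect all other coordinates of $\theta$. For $i\in J$, the origin (labeled 1) and the $x_k$ of its twins form a configuration $x^{(i)}$. Let $\tau_k$ exchange the labels $1$ and $k$ in a configuration.

By (1), the swap of $V_i$ with $k$ sends $x_k$ to $-x_k$, and $x_l$ to $x_l-x_k$ for the other twins $l$ of $V_i$. So it acts on $x^{(i)}$ as $\tau_k$. It changes every other coordinate of $(x,y)$ by $\varepsilon$ times a polynomial. For $y$ this is immediate. For a twin $l$ of another variable in $J$, it holds because $W_{il}$ is either zero or $\varepsilon$ times a coordinate of $x_l$. Consequently, if $\sigma(i)=i$ outside $J$, then pointwise

$$\Phi_\sigma(x,y)\longrightarrow\big((\tau_{\sigma(i)}x^{(i)})_{i\in J},\ y\big)\qquad(\varepsilon\to0).\tag{4}$$

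Here the choice $\sigma(i)=i$ corresponds to the identity $\tau_1$.

**The product bound.** Let $J$ contain all variables with twins. Suppose that a rule has $\mathbb E[1/w]\le\lambda$ for all admissible laws. Take

$$g(x,y)=g_0(y)\prod_{i\in J}g_i(x^{(i)}),$$

where each factor is continuous, nonnegative, even in every coordinate, and of unit $L^2$ norm. For every $\varepsilon>0$, the density $g^2$ defines an admissible law of $\theta$. By (3) and Cauchy–Schwarz,

$$\int\Big(\sum_\sigma g\circ\Phi_\sigma\Big)^2\le\sum_\sigma\int\frac{g^2}{w}\circ\Phi_\sigma\le\lambda\prod_is_i.$$

Fatou's lemma and (4) now give

$$\lambda\ge\prod_{i\in J}\frac1{s_i}\Big\|\sum_{k=1}^{s_i}g_i\circ\tau_k\Big\|^2.\tag{5}$$

**Choosing the factors.** Fix $(s,d)=(s_i,d_i)$. Since $T$ is positive semidefinite, there is a continuous, compactly supported unit vector $h$ with $\langle h,Th\rangle$ arbitrarily close to $R(s,d)$.

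Replace $h$ by the root mean square of its relabelings. This preserves the norm. It does not decrease $\langle h,Th\rangle$, by pointwise Cauchy–Schwarz, because $T$ commutes with relabeling and is a nonnegative combination of composition operators.

Now $(P_1h)\circ\tau_k=P_kh$ and $s\|P_1h\|^2=\langle h,Th\rangle$. With $g_i=P_1h/\|P_1h\|$, the $i$-th factor in (5) equals

$$\frac{\|Th\|^2}{\langle h,Th\rangle}\ge\langle h,Th\rangle.$$

It follows that $\lambda\ge\prod_iR(s_i,d_i)$. ∎

## Appendix B. Proof of Lemma 9

Erdős (1945) proved that if $l$ numbers are all at least $a>0$, then at most $\binom l{\lfloor l/2\rfloor}$ of their $2^l$ signed sums lie in any open interval of length $2a$. Conditioning on $\epsilon_{l+1},\dots,\epsilon_n$ gives

$$q_l\le2^{-l}\binom l{\lfloor l/2\rfloor}\le(l+1)^{-1/2}.$$

The first inequality also gives $q_1\le1/2$.

For the sum of squares, we use influences of Boolean functions (see O'Donnell, 2014). Let $\iota_t$ be the probability that flipping $\epsilon_t$ changes the sign of $S$. By monotonicity, $\iota_t=\mathbb E[\epsilon_t\operatorname{sign}S]$. Bessel's inequality gives $\sum_t\iota_t^2\le1$.

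If $|S|<a_l$, then flipping any $\epsilon_t$ with $t\le l$ and $\epsilon_t=\operatorname{sign}S$ changes the sign of $S$. By Hoeffding's inequality, both signs occur at least $l/4$ times among $\epsilon_1,\dots,\epsilon_l$, except with probability at most $2e^{-l/8}$. Therefore

$$q_l\le\frac4l\sum_{t\le l}\iota_t+2e^{-l/8}.$$

Hardy's inequality states that taking running averages at most doubles the $\ell^2$ norm. Since $\sum_{l\ge1}e^{-l/4}\le4$, we obtain $\|q\|_2\le8+4=12$. ∎

## Appendix C. Proof of Theorem 12

**Part (a).** For $k=1,2$, let $h_k$ be the unit vector proportional to

$$\exp\Big(-\varepsilon^{-2}\|x_1-x_2\|^2-\sum_{l\ge3}\|x_l-x_k\|^2\Big).$$

Then $P_kh_k=h_k$, and $\langle h_1,h_2\rangle\to1$ as $\varepsilon\to0$. Hence $\langle h_1,Th_1\rangle\ge1+\langle h_1,h_2\rangle^2\to2$.

**A hard density.** Let $d\in\{1,2\}$, $s\ge16$, $\gamma=\gamma_d(s)$ and $0<K\le\gamma$. For $\rho\ge2$, let $\phi(t)=c$ on $[0,1]$ and $\phi(t)=0$ for $t\ge\rho$. In between, put

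$$\phi(t)=c\,\frac{\rho-t}{\rho-1}\quad(d=1),\qquad\phi(t)=c\,\frac{\log(\rho/t)}{\log\rho}\quad(d=2).$$

Choose $c>0$ so that $f(x)=\phi(\|x\|_\infty)^2$ is a probability density on $\mathbb R^d$.

The mass of the cube $U=[-1,1]^d$ is $2^dc^2\ge\rho^{-d}$. It is continuous in $\rho$, at least $1/4$ at $\rho=2$, and tends to zero as $\rho\to\infty$. Since $K\le\sqrt s\le s/4$, we can choose $\rho$ so that this mass equals $K/s$. Then $\rho^d\ge s/K\ge\sqrt s$.

Direct integration shows that $s\int|\nabla\sqrt f|^2$ equals $K/(\rho-1)$ for $d=1$ and $2K/\log\rho$ for $d=2$. In both cases it is at most $8K/\gamma$. Every $z\in U$ has $\|z\|^2\le2$, so

$$s\,\big\|\sqrt{f(\cdot-z)}-\sqrt f\big\|_2^2\le16K/\gamma.\tag{6}$$

**Lists in the center problem.** Let the center $z$ be uniform on $U$. Given $z$, let the other $s-1$ points be independent with density $f(\cdot-z)$. Compare this with the experiment in which they have density $f$ regardless of $z$.

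Squared Hellinger distance is subadditive over products, and total variation is at most the $L^2$ distance between root densities. By (6), the two experiments differ in total variation by at most $4\sqrt{K/\gamma}$.

In the second experiment, the number of other points in $U$ is $Y\sim\mathrm{Bin}(s-1,K/s)$. Since $f$ is constant on $U$, given the unlabeled set, $z$ is uniform among its $Y+1$ points in $U$. A list of at most $L$ points thus contains $z$ with probability at most $\mathbb E[L/(Y+1)]\le L/K$.

For $L\le\gamma$, choose $K=L^{2/3}\gamma^{1/3}$. In the first experiment, every such list, randomized or not, then satisfies

$$\mathbb P(\text{the list contains the center})\le5\,(L/\gamma)^{1/3}.\tag{7}$$

For $L>\gamma$, this bound and part (c) are trivial.

**Part (b).** Let $\lambda>R(s,d)$. With the weights of Lemma 5(b), the list $\{k:w_k\ge1/(2\lambda)\}$ has at most $2\lambda$ points. It contains the center with probability at least $1/2$. By (7), $\lambda\ge\gamma/2000$.

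**Part (c).** Choose all edge weights independently, as follows.

- Each edge from a twin $k$ of $V_i$ to $C_i$ is uniform on $[-1,1]$.
- The edge from $k$ to $V_i$ has a uniform sign and magnitude $1/(\varepsilon t_k)$, where $t_k$ has the probability density $-(2t)^d(\phi^2)'(t)$.
- All other edges are standard normal.

Then $x_k=\delta_k/\varepsilon$ is uniform on $[-t_k,t_k]^d$ given $t_k$, and so has density $f$.

Use the coordinates $(x,y)$ of Appendix A with $J=\{i\}$. Put $f_k(x)=\prod_{l\ne k}f(x_l-x_k)$ for $k=1,\dots,s$. The parameter has the continuous density $\nu(x,y)=f_1(x)f_0(y)$, where $f_0$ is a product of normal and multivariate Cauchy densities.

Let $\Phi_1,\dots,\Phi_s$ be the identity and the swaps at $V_i$. Let $A$ be the set of parameters for which the list contains $\mathbf b_i$. Then $\sum_k\mathbf 1_A\circ\Phi_k\le L$ almost everywhere. Writing $\mathrm{top}_L$ for the sum of the $L$ largest arguments, we get

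$$\mathbb P(A)=\frac1s\sum_k\int(\mathbf 1_A\,\nu)\circ\Phi_k\le\frac1s\int\mathrm{top}_L(\nu\circ\Phi_1,\dots,\nu\circ\Phi_s).$$

By (4), the probability densities $\nu\circ\Phi_k$ converge pointwise to $f_kf_0$. By Scheffé's lemma, they converge in $L^1$. The right side does not depend on the list, and it tends to $\frac1s\int\mathrm{top}_L(f_1,\dots,f_s)$.

This limit is the success probability of listing the $L$ most likely centers, with ties broken at random. It is bounded by (7), so a sufficiently small $\varepsilon$ proves the claim. ∎

## Appendix D. Proof of Theorem 14

**The flow.** Run a Pólya urn that starts with one ball of each of $d$ colors, and record the numbers of added balls. After $n$ steps, this vector is uniform on the $\binom{n+d-1}{d-1}$ points with $|z|=n$. Thus $\psi(z,j)$ is the probability that the urn traverses the edge $(z,j)$. On each level the values of $\psi$ sum to one, so

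$$\sum_{|z|<s}\sum_j\psi(z,j)^2\le\sum_{n=0}^{s-1}\binom{n+d-1}{d-1}^{-1}\le\mathcal E.$$

Telescoping along the path of the urn shows that the two scores of a pair sum to $\sqrt{N(0)}$ minus the average of $\sqrt{N(z)}$ over $|z|=s$. This level has more than $s$ elements, and $\sum_z\sqrt{N(z)}\le\sum_zN(z)\le s$. Therefore

$$Z_x+Z_y\ge\sqrt{N(0)}-1.\tag{8}$$

**The center survives.** Consider a pair containing the center. Condition on all magnitudes and on the position of the other member. Fix $j$, and condition also on all signs outside coordinate $j$.

The edges in direction $j$ owned by the center form a matching. For each such edge, the set of points in the union of its two boxes is now fixed. Each of these points chooses its box by an independent fair coin.

If the two counts are $N$ and $N'$, not both zero, then $\Delta=\sqrt N-\sqrt{N'}$ is symmetric and $|\Delta|\le|N-N'|/\sqrt{N+N'}$. Hence $\mathbb Ee^{t\Delta}=\mathbb E\cosh(t\Delta)\le e^{t^2/2}$.

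The part of the score from direction $j$ therefore has moment generating function at most $e^{t^2\mathcal E_j/2}$, where $\mathcal E_j$ is the sum of $\psi^2$ over its edges. Hölder's inequality over the $d$ directions gives $\mathbb Ee^{tZ}\le e^{d\mathcal Et^2/2}$. Thus

$$\mathbb P(Z>a)\le e^{-a^2/(2d\mathcal E)}=\eta/s.$$

A union bound over the $s-1$ pairs containing the center finishes this step.

**Few points survive.** By (8), the open box spanned by any two survivors contains at most $(2a+1)^2$ points. We combine this with an elementary case of the box theorem of Bárány and Lehel (1987).

Sort any 17 points by their first coordinate. By the Erdős–Szekeres theorem, five of them are monotone in the second coordinate. Three of those are also monotone in the third, if there is one. So among any 17 points, one lies in the box spanned by two others.

If $n\ge17$ points survive, averaging over 17-element subsets gives at least $\binom n3/\binom{17}3$ such triples. Some pair of survivors therefore spans a box containing at least $(n-2)/2040$ points. In all cases $n\le2+2040(2a+1)^2$, which gives the stated list sizes.

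**Running time.** For each pair, locate the other points among the intervals $I^j_0,\dots,I^j_s$ by binary search, and sort them by box. Only the $O(s)$ edges incident to nonempty boxes contribute to (2). This takes $O(s\log s)$ operations per pair. ∎
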